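# Nonlinearly preconditioned SSOR methods for the linear complementarity problem with $H_+$-matrix and arbitrary right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned SSOR methods of Zhang and of Dai et al. for the linear complementarity problem can eliminate an unknown only if the corresponding component of the right-hand side is positive. We remove this restriction by placing a projection inside the preconditioner. The resulting method coincides with the earlier ones under their sign condition. It converges for every $H_+$-matrix and every right-hand side on an explicit range of the parameter $w$ that contains $(0,1]$. For an M-matrix and $0<w\le1$, we determine its exact convergence factor, which never exceeds that of SSOR. In the same setting, its error from the zero vector or a feasible vector is componentwise no larger at every step. Examples show that these comparisons fail for every $w\in(1,2)$.

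## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $f\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with
$$x\ge0,\qquad r=Ax-f\ge0,\qquad x^Tr=0. \tag{1.1}$$
Discretized obstacle problems are a typical source of such problems. Iterative solvers are surveyed in [10]. We consider the projected SSOR method of Dehghan and Hajarian [5].

For linear systems with unit diagonal, Gunawardena et al. [8] (with $\alpha_i=1$) and Kohno et al. [9] introduced the preconditioner
$$P=I-\sum_{i=1}^{n-1}\alpha_i a_{i,i+1}e_ie_{i+1}^T, \tag{1.2}$$
in which we take $0\le\alpha_i\le1$. For an M-matrix $A$, Zhang [19] applied SSOR to the LCP with data $(PA,Pf)$, assuming $f_{i+1}>0$. Dai et al. [4] treated general nonnegative $P$ for which $PA$ is a Z-matrix. Both works rely on the sign condition
$$p_{ij}\ne0,\ i\ne j\quad\Longrightarrow\quad f_j>0. \tag{1.3}$$
Related GAOR methods appear in [13, 14]. Without such a condition, preconditioning can change the solution, as Edalatpanah [7] has stressed. Preconditioning the modulus equation, as in [12], leads to a different family of iterations.

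The main result of [19], Theorem 4.3, compares the spectral radii of two matrices that bound the errors of the preconditioned and the original method. It has two limitations. Condition (1.3) leaves almost nothing to precondition when $f$ has few positive components. Also, an inequality between two upper bounds does not show which method is faster.

We extend the preconditioned method to every $f$. The extension requires a change in the iteration, because no nondiagonal $P$ of the above class preserves the solution for all $f$ (Theorem 3.1). For (1.2) and an M-matrix, the change is one extra maximum per row. The following results hold for every $f$.

- For $H_+$-matrices, the method converges and the spectral radius inequality holds whenever the SSOR error bound has spectral radius below one (Theorems 3.4 and 4.1).
- For M-matrices and $0<w\le1$, we compare the iterates themselves and the exact convergence factors (Theorems 4.2 and 4.3).
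- For banded M-matrices and $w=1$, a preconditioner with $m$ times the upper bandwidth of $A$ reduces the factor $R$ of SSOR to at most $R^{m+1}$ (Theorem 4.4).

On a model obstacle problem with $w=1$, the gain in asymptotic rate allowed by (1.3) tends to $1$ as $n\to\infty$. The gain from our extension of Gunawardena's preconditioner is asymptotically at least $3$. We also show that the range $0<w<2$ stated in [19] cannot be kept without a further condition.

Several ingredients are known. The error bound follows Ahn [1], and the passage to a principal submatrix goes back to Cryer [3]. For M-matrices and $w\le1$, the weak inequality between spectral radii is of the kind proved in [4, 17]. Our local problems resemble those of nonlinear restricted Schwarz methods [6, 18], and their weights play the role of the randomized stopping rules of van Nunen and Wessels [15].

Section 2 presents the methods, Section 3 proves convergence, and Section 4 contains the comparison theorems. Examples and conclusions follow in Sections 5 and 6.

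## 2. Preliminaries

Inequalities, absolute values and $x_+=\max\{x,0\}$ are understood componentwise. We write $X_L$ and $X_U$ for the strictly lower and strictly upper triangular parts of $X$. A Z-matrix has nonpositive off-diagonal entries, and an M-matrix is a nonsingular Z-matrix with nonnegative inverse. An $H_+$-matrix has a positive diagonal, and its comparison matrix $\langle A\rangle$ is an M-matrix.

Throughout, $A$ is an $H_+$-matrix whose rows are scaled so that $a_{ii}=1$. Put
$$A=I-B,\qquad L=B_L,\qquad U=B_U,\qquad J(x)=f+Bx.$$
Then $\langle A\rangle=I-|B|$ and $\rho(|B|)<1$.

**Lemma 2.1** ([2, 11]). *A Z-matrix $Z$ is an M-matrix if and only if $Zv>0$ for some $v>0$. If $Z=M-N$ with $M$ an M-matrix and $N\ge0$, this is also equivalent to $\rho(M^{-1}N)<1$.*

Thus $|B|v<v$ for some $v>0$, and $x\mapsto J(x)_+$ is a contraction in the maximum norm weighted by $v$. Its fixed point $x^*$ is the unique solution of (1.1). Let $r^*=x^*-J(x^*)$ and
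$$E=\{j:r_j^*=0\},\qquad K=\{j: f_j>0\text{ and }b_{jk}\ge0\text{ for all }k\}.$$
For $j\in K$ and $x\ge0$ we have $J_j(x)>0$. Hence $K\subseteq E$. For an M-matrix, $K=\{j:f_j>0\}$.

Let $0<w<2$, $\tau=w(2-w)\in(0,1]$ and $\theta=1/(2-w)$. The forward SSOR step of [5, 19] is
$$z'=\big(z-[-wLz'+(\tau A+wL)z-\tau f]\big)_+.$$
Since $\tau\theta=w$, it has the following componentwise form.

**Method 2.2** (SSOR).

1. Take $z^0\in\mathbb R^n$ and $k=0$.
2. With $z=z^k$, compute for $i=1,\dots,n$
$$z_i'=\big((1-\tau)z_i+\tau J_i(x^{(i)})\big)_+,\qquad x^{(i)}_j=\begin{cases}(1-\theta)z_j+\theta z_j',&j<i,\\ z_j,&j\ge i.\end{cases}$$
3. Set $z^{k+1}=z'$, increase $k$ and repeat Step 2.

The backward method arises by reversing the numbering. All results below apply to it with "lower triangular" and "upper triangular" interchanged.

For $X\ge0$ with zero diagonal, define
$$T(X)=(I-wX_L)^{-1}\big((1-\tau)I+w|1-w|X_L+\tau X_U\big).$$
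This matrix is entrywise nondecreasing in $X$, and $T(X)\ge(1-\tau)I$. In the notation of [19], $T(|B|)=B_1^{-1}C_1$. For $\lambda>1-\tau$, put
$$\xi_\lambda=\frac{w(\lambda+|1-w|)}{\lambda-1+\tau},\qquad \eta_\lambda=\frac{\tau}{\lambda-1+\tau},\qquad W_\lambda(X)=\xi_\lambda X_L+\eta_\lambda X_U.$$

**Lemma 2.3.** *Let $\lambda>1-\tau$. Then $\rho(T(X))<\lambda$ if and only if $\rho(W_\lambda(X))<1$. If $\lambda\le1$, then $\xi_\lambda,\eta_\lambda\ge1$. If $\lambda<1$, then $\eta_\lambda>1$, and also $\xi_\lambda>1$ unless $w=1$.*

*Proof.* Apply Lemma 2.1 to both sides of
$$\lambda(I-wX_L)-\big((1-\tau)I+w|1-w|X_L+\tau X_U\big)=(\lambda-1+\tau)(I-W_\lambda(X)).$$
The claims about $\eta_\lambda$ are clear. The number $(\lambda-1+\tau)(\xi_\lambda-1)$ equals $(1-w)(1-\lambda)$ for $w\le1$, and $(w-1)(\lambda+2w-1)$ for $w>1$. □

Taking $\lambda=1$, we see that $\rho(T(|B|))<1$ is equivalent to
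$$\rho(\kappa|L|+|U|)<1,\qquad \kappa=\max\{1,\ w/(2-w)\}. \tag{2.1}$$
This holds for $0<w<2/(1+\rho(|B|))$, and in particular for $0<w\le1$.

We describe preconditioners by a *weight matrix* $\alpha\in[0,1]^{n\times n}$ with unit diagonal. Let $\Lambda_i=\operatorname{diag}(\alpha_{i1},\dots,\alpha_{in})$, and define $\hat P$ and $H$ row by row:
$$g_i^T=e_i^T(I-\Lambda_i|B|)^{-1},\qquad e_i^T\hat P=g_i^T\Lambda_i,\qquad e_i^TH=g_i^T(I-\Lambda_i). \tag{2.2}$$
Note that $\hat p_{ij}=0$ if $\alpha_{ij}=0$, and $h_{ij}=0$ if $\alpha_{ij}=1$. From $g_i^T=e_i^T+g_i^T\Lambda_i|B|\ge e_i^T(I+|B|)$ we get
$$\hat P\langle A\rangle=I-H,\qquad \hat P\ge I,\qquad \hat p_{ij}\ge\alpha_{ij}|b_{ij}|,\qquad h_{ij}\ge(1-\alpha_{ij})|b_{ij}|. \tag{2.3}$$

For an M-matrix $A$, call $P$ *admissible* if $P\ge0$, its diagonal is positive, and $PA$ is a Z-matrix. The diagonal part $\tilde D$ of $PA$ is then positive, since $PAv>0$ for some $v>0$. The PSSOR method of [4, 19] is Method 2.2 for the data $(\tilde D^{-1}PA,\tilde D^{-1}Pf)$. Every admissible $P$ comes from a weight matrix.

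**Lemma 2.4.** *Let $A$ be an M-matrix and $P$ admissible. For $i\ne j$ put $\alpha_{ij}=p_{ij}/(PB)_{ij}$, with $0/0=0$, and put $\alpha_{ii}=1$. Then $\alpha$ is a weight matrix, $\hat P=\tilde D^{-1}P$ and $H=I-\tilde D^{-1}PA$.*

*Proof.* The Z-matrix property gives $0\le p_{ij}\le(PB)_{ij}$ for $i\ne j$. Let $p^T$ be row $i$ of $\tilde D^{-1}P$, and let $g^T=e_i^T+p^TB$. Then $\alpha_{ij}g_j=p_j$ for $j\ne i$, and $g_i=p_i$ because $(p^TA)_i=1$. Hence $g^T\Lambda_i=p^T$ and $g^T(I-\Lambda_iB)=e_i^T$. The claim follows from (2.2) and (2.3). □

For (1.2), the weights are $\alpha_{i,i+1}=\alpha_i$ when $a_{i,i+1}\ne0$, and the other off-diagonal weights vanish. In this case $T(H)$ is the matrix $\tilde B_1^{-1}\tilde C_1$ of [19].

Now let $\alpha$ be any weight matrix. The *local problem* for row $i$ at $x\in\mathbb R^n$ is $y=\Phi^i(y;x)$, where
$$\Phi^i_j(y;x)=(1-\alpha_{ij})x_j+\alpha_{ij}\begin{cases}J_j(y),&j\in K\cup\{i\},\\ J_j(y)_+,&\text{otherwise}.\end{cases} \tag{2.4}$$
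Only the components with $\alpha_{ij}>0$ are unknown.

**Lemma 2.5.** *The local problem has a unique solution $Y^i(x)$, which is continuous in $x$. Its $i$th component $G_i(x)$ satisfies*
$$|G_i(x)-G_i(\bar x)|\le(H|x-\bar x|)_i. \tag{2.5}$$
*If $A$ is an M-matrix, then $G_i$ is nondecreasing. In that case $x\le\Phi^i(x;x)$ implies $G_i(x)\ge J_i(x)$, and $x\ge\Phi^i(x;x)$ implies $G_i(x)\le J_i(x)$.*

*Proof.* We have
$$|\Phi^i(y;x)-\Phi^i(\bar y;\bar x)|\le\Lambda_i|B||y-\bar y|+(I-\Lambda_i)|x-\bar x|.$$
So $\Phi^i(\cdot\,;x)$ is a contraction in the weighted norm above, and
$$|Y^i(x)-Y^i(\bar x)|\le(I-\Lambda_i|B|)^{-1}(I-\Lambda_i)|x-\bar x|.$$
Row $i$ of this inequality is (2.5).

If $B\ge0$, then $\Phi^i$ is nondecreasing in both arguments, so its fixed point is nondecreasing in $x$. If also $x\le\Phi^i(x;x)$, the fixed point iteration started at $x$ increases to $Y^i(x)$. Hence $G_i(x)\ge\Phi^i_i(x;x)=J_i(x)$. The reverse case is symmetric. □

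**Method 2.6** (NPSSOR). Carry out Method 2.2 with $G_i$ in place of $J_i$.

For $\alpha=I$ this is SSOR. For an M-matrix and the preconditioner (1.2), a row $i<n$ with $i+1\notin K$ has the explicit form
$$G_i(x)=\max\big\{(\hat Pf+Hx)_i,\ \ J_i(x)-\alpha_ib_{i,i+1}x_{i+1}\big\}. \tag{2.6}$$
Indeed, after substituting for $y_{i+1}$, the value $y_i$ is the fixed point of the maximum of two affine functions with slopes in $[0,1)$. It is therefore the larger of their fixed points. The first term in (2.6) is the value used by PSSOR.

We denote one step of SSOR by $S$ and one step of NPSSOR by $\tilde S$. Their convergence factors are
$$R=\sup_{z\in\mathbb R^n}\limsup_{k\to\infty}\|S^kz-x^*\|^{1/k},\qquad \tilde R=\sup_{z\in\mathbb R^n}\limsup_{k\to\infty}\|\tilde S^kz-x^*\|^{1/k}.$$

## 3. Convergence analysis for the NPSSOR method

We first show that NPSSOR extends PSSOR, and that PSSOR itself cannot handle every $f$.

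**Theorem 3.1.** *Let $A$ be an M-matrix, $P$ admissible, and $\alpha$ as in Lemma 2.4.*

1. *Under (1.3), NPSSOR and PSSOR generate the same iterates.*
2. *If $p_{ij}x_i^*r_j^*>0$ for some $i,j$, no PSSOR sequence converges to $x^*$. For every nondiagonal $P$, this happens for some $f$.*

*Proof.* Under (1.3), $\alpha_{ij}=0$ for $j\notin K\cup\{i\}$. The local problem is then $y=(I-\Lambda_i)x+\Lambda_i(f+By)$. Hence $G_i(x)=(\hat Pf+Hx)_i$, and Lemma 2.4 gives (1).

A limit $z$ of PSSOR is a fixed point of its step, so $z^TP(Az-f)=0$. But $x^{*T}Pr^*\ge p_{ij}x_i^*r_j^*>0$. Finally, if $p_{ij}>0$ with $i\ne j$, the choice $f=Ae_i-e_j$ gives $x^*=e_i$ and $r^*=e_j$. □

The projections in (2.4) remove this obstruction.

**Lemma 3.2.** *If $i\in E$, then $Y^i(x^*)=x^*$. If $i\notin E$, then $G_i(x^*)<0=x_i^*$. Consequently $\tilde Sx^*=x^*$.*

*Proof.* Since $K\subseteq E$, we have $\Phi^i_j(x^*;x^*)=x_j^*$ for all $j\ne i$. This also holds for $j=i$ when $i\in E$, which proves the first claim.

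Let $i\notin E$, $y=Y^i(x^*)$ and $\delta=|y-x^*|$. Subtracting the equations with $j\ne i$ gives $\delta_j\le(|B|\delta)_j$. Suppose $y_i\ge0$. Since $x_i^*=0$,
$$\delta_i=y_i=-r_i^*+(B(y-x^*))_i<(|B|\delta)_i.$$
Thus $\langle A\rangle\delta\le0$, which forces $\delta=0$ and contradicts the strict inequality.

In both cases $x_i^*=((1-\tau)x_i^*+\tau G_i(x^*))_+$, so $\tilde Sx^*=x^*$. □

The next lemma is used for both convergence and comparison.

**Lemma 3.3.** *Let $\xi,\eta\ge1$ and $v>0$, and suppose that $d=v-(\xi|L|+\eta|U|)v\ge0$. Then*
$$\tilde d:=v-(\xi H_L+\eta H_U)v\ge d.$$
*Moreover, $\tilde d_i>0$ if $\hat p_{ij}>0$ for some $j\ne i$ and either* (a) *$\xi,\eta>1$, or* (b) *$\eta>1$ and $j=i+1$.*

*Proof.* Let $c_{jk}$ equal $\xi$, $1$ or $\eta$ according as $k<j$, $k=j$ or $k>j$. If $k<i$, then $j<i$ or $k<j$, and similarly if $k>i$. Therefore
$$c_{ik}\le\max\{c_{ij},c_{jk}\}\le c_{ij}c_{jk}.$$
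Fix $i$ and put $u_k=c_{ik}v_k$. For every $j$,
$$(\langle A\rangle u)_j=c_{ij}v_j-\sum_k|b_{jk}|c_{ik}v_k\ge c_{ij}d_j\ge0.$$
By (2.3),
$$\tilde d_i=((I-H)u)_i=\sum_j\hat p_{ij}(\langle A\rangle u)_j\ge d_i.$$

In cases (a) and (b) there is $q<1$ with $c_{ik}\le q\,c_{ij}c_{jk}$ for all $k\ne j$. In (a), take $q=1/\min\{\xi,\eta\}$. In (b), take $q=1/\eta$, since $c_{ik}\le c_{i+1,k}$ for $k\ne i+1$. Then $(\langle A\rangle u)_j\ge(1-q)u_j>0$, and so $\tilde d_i>0$. □

**Theorem 3.4.** *Let $A$ be an $H_+$-matrix, $f\in\mathbb R^n$, $\alpha$ a weight matrix and $0<w<2$. Then*
$$|\tilde Sz-x^*|\le T(H)|z-x^*|\qquad\text{for all }z\in\mathbb R^n. \tag{3.1}$$
*If (2.1) holds, then $\rho(T(H))<1$, and NPSSOR converges to $x^*$ from every initial vector.*

*Proof.* Put $\delta=|z-x^*|$ and $\delta'=|\tilde Sz-x^*|$. Lemma 3.2, (2.5) and the inequality $|s_+-t_+|\le|s-t|$ give
$$\delta_i'\le(1-\tau)\delta_i+\tau\sum_{j<i}h_{ij}\big(\theta\delta_j'+|1-\theta|\delta_j\big)+\tau\sum_{j>i}h_{ij}\delta_j.$$
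Here $\tau\theta=w$ and $\tau|1-\theta|=w|1-w|$. Since $(I-wH_L)^{-1}\ge0$, we obtain (3.1).

Under (2.1) there is $v>0$ with $W_1(|B|)v<v$. Lemma 3.3 gives $W_1(H)v<v$, and Lemma 2.3 gives $\rho(T(H))<1$. □

## 4. Comparison results

The first theorem extends [19, Theorem 4.3] to every right-hand side, every weight matrix and every $H_+$-matrix. Recall that (2.1) is necessary for its last inequality.

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix, $f\in\mathbb R^n$ and $\alpha$ a weight matrix. If $w\in(0,2)$ satisfies (2.1), then*
$$\tilde R\le\rho(T(H))\le\rho(T(|B|))<1.$$
*Suppose also that $A$ is irreducible and $\alpha_{ij}b_{ij}\ne0$ for some $i\ne j$. If $w\ne1$, or if $\alpha$ is upper bidiagonal, then the middle inequality is strict.*

*Proof.* The first inequality follows from (3.1). Let $\rho(T(|B|))<\lambda<1$. Then $\lambda>1-\tau$, and Lemmas 2.1 and 2.3 give $v>0$ with $W_\lambda(|B|)v<v$. By Lemma 3.3, $W_\lambda(H)v<v$, so $\rho(T(H))<\lambda$. This proves the middle inequality.

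For strictness, put $\lambda=\rho(T(|B|))$. The graph of $B$ contains a cycle, and every cycle uses an entry of $U$. Hence $\rho(W_\mu(|B|))\to\infty$ as $\mu\downarrow1-\tau$. Lemma 2.3 and continuity now give $\lambda>1-\tau$ and $\rho(W_\lambda(|B|))=1$. Let $v>0$ be a Perron vector of the irreducible matrix $W_\lambda(|B|)$, and put $\tilde W=W_\lambda(H)$.

Let $F$ be the set of rows in which $\hat P$ has a positive off-diagonal entry. By (2.3), $F\ne\emptyset$. By Lemma 3.3, $\tilde d=v-\tilde Wv$ is nonnegative and is positive on $F$.

For $i\notin F$, the identity $\hat P\langle A\rangle=I-H$ shows that $\hat p_{ii}=1$ and that $H$ and $|B|$ have the same row $i$. A shortest path from any index to $F$ in the graph of $B$ is therefore also a path in the graph of $H$. Consequently
$$v-\tilde W^nv=\sum_{k=0}^{n-1}\tilde W^k\tilde d>0.$$
Thus $\rho(\tilde W)<1$, and $\rho(T(H))<\lambda$ by Lemma 2.3. □

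We next compare the iterates. Call $z\ge0$ a *subsolution* if $z\le J(z)_+$, and a *supersolution* if $z\ge J(z)_+$. The zero vector is a subsolution. The supersolutions are the feasible vectors, that is, those with $z\ge0$ and $Az\ge f$.

**Theorem 4.2.** *Let $A$ be an M-matrix, $f\in\mathbb R^n$, $\alpha$ a weight matrix and $0<w\le1$. If $\underline z\le z\le\bar z$, where $\underline z$ is a subsolution and $\bar z$ a supersolution, then*
$$S^k\underline z\le\tilde S^kz\le S^k\bar z\qquad(k\ge0). \tag{4.1}$$
*If $z$ is itself a subsolution or a supersolution, then*
$$|\tilde S^kz-x^*|\le|S^kz-x^*|\qquad(k\ge0).$$

*Proof.* Since $\tau,\theta\in(0,1]$, Lemma 2.5 shows that $\tilde S$ is nondecreasing. Consider one step from a vector $u$. Let $u'=Su$, let $x^{(i)}$ and $\tilde x^{(i)}$ be the intermediate vectors of SSOR and NPSSOR, and put $t_i=J_i(x^{(i)})$.

Suppose $u$ is a subsolution. If $x^{(i)}$ is a subsolution, then $0\le u_i\le(t_i)_+$, and hence $u_i\le u_i'\le(t_i)_+$. Raising component $i$ of $x^{(i)}$ to a value at most $(t_i)_+$ gives another subsolution. By induction, all $x^{(i)}$ are subsolutions and $u\le x^{(i)}\le u'$. Thus $u_i'\le J_i(u')_+$, so $u'$ is a subsolution.

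We show by induction on $i$ that $(\tilde Su)_i\ge u_i'$. If $t_i\le0$, then $u_i'=0$ and there is nothing to prove. If $t_i>0$, then $x^{(i)}\le\Phi^i(x^{(i)};x^{(i)})$, because $J_j(x^{(i)})>0$ for all $j\in K\cup\{i\}$. The induction hypothesis gives $\tilde x^{(i)}\ge x^{(i)}$. By Lemma 2.5, $G_i(\tilde x^{(i)})\ge G_i(x^{(i)})\ge t_i$, as required.

Suppose instead that $u$ is a supersolution. If $x^{(i)}$ is a supersolution, then $(t_i)_+\le u_i'\le u_i$. Lowering component $i$ to a value at least $(t_i)_+$ gives another supersolution. As before, all $x^{(i)}$ and $u'$ are supersolutions. Now $x^{(i)}\ge\Phi^i(x^{(i)};x^{(i)})$ for every $i$. The same induction gives $G_i(\tilde x^{(i)})\le t_i$ and $\tilde Su\le Su$.

If (4.1) holds for $k$, these facts give
$$S^{k+1}\underline z\le\tilde SS^k\underline z\le\tilde S^{k+1}z\le\tilde SS^k\bar z\le S^{k+1}\bar z,$$
which proves (4.1).

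By Theorem 3.4 with $\alpha=I$, the sequence $S^k\underline z$ increases to $x^*$ and $S^k\bar z$ decreases to $x^*$. Since $x^*$ is both a subsolution and a supersolution, the last claim follows by taking $(\underline z,\bar z)=(z,x^*)$ or $(x^*,z)$. □

Every $z\ge0$ is covered by (4.1), with $\underline z=0$ and $\bar z=z+A^{-1}(f-Az)_+$.

Let $H^E$ be the matrix $H$ of (2.2) formed from the principal submatrices $B_{EE}$ and $\alpha_{EE}$. The next theorem shows that NPSSOR attains the factor of the preconditioned linear iteration on $E$, although $E$ is not known in advance. Strict complementarity is not assumed.

**Theorem 4.3.** *Let $A$ be an M-matrix, $f\in\mathbb R^n$, $\alpha$ a weight matrix and $0<w\le1$. Then*
$$\tilde R=\rho(T(H^E))\le\rho(T(B_{EE}))=R<1,$$
*where both radii are read as $0$ if $E=\emptyset$. Suppose also that $A_{EE}$ is irreducible and $\alpha_{ij}b_{ij}>0$ for some $i,j\in E$. If $w<1$, or if $\alpha$ is upper bidiagonal, then $\tilde R<R$.*

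*Proof.* The intermediate vectors $x^{(i)}$ of NPSSOR depend continuously on $z$ and equal $x^*$ at $z=x^*$. By Lemma 3.2, there is a ball $\mathcal N$ centred at $x^*$ such that, for $z\in\mathcal N$, $i\in E$ and $j\notin E$,
$$(\tilde Sz)_j=0,\qquad J_j(Y^i(x^{(i)}))<0. \tag{4.2}$$
Let $V=\{z:z_j=0\text{ for }j\notin E\}$. By Theorem 3.4 and (4.2), every NPSSOR sequence eventually stays in $\mathcal N\cap V$. This settles the case $E=\emptyset$.

The reduced LCP with data $(A_{EE},f_E)$ has solution $x_E^*$, zero residual and the same set $K$. For $z\in\mathcal N\cap V$ and $i\in E$, (4.2) and (2.4) show that $x^{(i)}$ and $Y^i(x^{(i)})$ lie in $V$. The restriction of $Y^i(x^{(i)})$ to $E$ therefore solves the reduced local problem with weights $\alpha_{EE}$. Hence, on $\mathcal N\cap V$, the map $\tilde S$ is the NPSSOR step of the reduced problem. Applying (3.1) to that problem gives $\tilde R\le\rho(T(H^E))$.

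For the reverse inequality, work in the reduced problem. If $x\ge x_E^*$, then
$$y=x_E^*+(I-\Lambda_iB_{EE})^{-1}(I-\Lambda_i)(x-x_E^*)$$
satisfies $y\ge x_E^*$ and $J(y)\ge x_E^*\ge0$. So $y$ solves the local problem, and $G_i(x)=x_i^*+(H^E(x-x_E^*))_i$. Since $0<\theta\le1$, induction over the rows gives
$$\tilde Sz-x_E^*=T(H^E)(z-x_E^*)\qquad\text{for }z\ge x_E^*.$$
Let $v\ge0$ be an eigenvector of $T(H^E)$ for its spectral radius, extended by zeros outside $E$. For small $\varepsilon>0$, the sequence started at $x^*+\varepsilon v$ stays in $\mathcal N\cap V$ and has errors $\varepsilon\rho(T(H^E))^kv$. Thus $\tilde R=\rho(T(H^E))$.

The choice $\alpha=I$ gives the formula for $R$. Theorem 4.1, applied to the reduced problem, gives the remaining claims. □

For banded matrices the gain can be bounded independently of $n$ and $f$.

**Theorem 4.4.** *Let $A$ be an M-matrix with $a_{jk}=0$ for $k>j+\beta$, and let $\alpha$ be a weight matrix with $\alpha_{ij}=1$ for $i<j\le i+m\beta$, where $m,\beta\ge1$ are integers. If $w=1$, then for every $f$,*
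$$\tilde R\le R^{m+1}.$$
*In particular, for a tridiagonal or lower Hessenberg M-matrix and $w=1$, Gunawardena's weights give $\tilde R\le R^2$.*

*Proof.* We may assume $E\ne\emptyset$, and we keep the original indices on $E$. Let $R<\lambda<1$. For $w=1$ we have $W_\lambda(X)=X_L+\lambda^{-1}X_U$. By Theorem 4.3 and Lemma 2.3, there is $v>0$ with $W_\lambda(B_{EE})v<v$.

Fix $i\in E$, and put $\nu_j=\lceil(j-i)_+/\beta\rceil$ and $u_j=\lambda^{-\nu_j}v_j$. We have $\nu_k\le\nu_j$ for $k<j$, and $\nu_k\le\nu_j+1$ for $j<k\le j+\beta$. Hence
$$(B_{EE}u)_j\le\lambda^{-\nu_j}(W_\lambda(B_{EE})v)_j<u_j\qquad(j\in E).$$
By (2.3), $(H^Eu)_i<u_i=v_i$.

Now $h^E_{ij}=0$ for $i<j\le i+m\beta$, and $\nu_j\ge m+1$ for larger $j$. Therefore
$$(W_{\lambda^{m+1}}(H^E)v)_i\le(H^Eu)_i<v_i.$$
Since $i$ was arbitrary, Lemma 2.3 and Theorem 4.3 give $\tilde R<\lambda^{m+1}$. Let $\lambda\downarrow R$. □

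## 5. Examples

The first example measures what is gained by removing (1.3). The other two show that the restriction $w\le1$ is sharp. All three are worked out analytically.

**Example 5.1.** Let $N\ge3$, $n=2N+2$ and $w=1$. Consider the discrete obstacle problem
$$A=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12),\qquad f_1=f_n=\tfrac12(N+1)^2-1,\qquad f_j=-1\quad(1<j<n).$$
Its solution is $x_j^*=x_{n+1-j}^*=(N+1-j)^2$ for $1\le j\le N+1$. The residual is $\frac12$ at the two middle indices and zero elsewhere. So $K=\{1,n\}$, and $A_{EE}$ consists of two blocks of order $N$. Theorem 4.3 and the classical Gauss–Seidel formula [16] give $R=\cos^2\frac{\pi}{N+1}$.

Let $P$ be any admissible preconditioner satisfying (1.3). By (2.3), $H^E$ dominates the matrix obtained from $B_{EE}$ by setting rows and columns $1$ and $n$ to zero. By Theorems 3.1 and 4.3, the factor $R_P$ of PSSOR is at least $\cos^2\frac\pi N$. Thus
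$$\frac{\log R_P}{\log R}\le1+O(1/N).$$

No other admissible $P$ is valid for all right-hand sides with these signs. To see this, suppose $p_{ij}>0$ with $i\ne j$ and $1<j<n$. Take $f_1=f_n=1$, $f_j$ very negative, and the other components negative and close to zero. The solution is then positive except at $j$, and $r_j^*>0$. Theorem 3.1(2) applies.

Now use NPSSOR with $\alpha_{ij}=1$ for $i\le j\le i+m$ and $\alpha_{ij}=0$ otherwise. Put $M=m+1$, and number each block of $E$ by $1,\dots,N$. The homogeneous linear local problem is solved by linear interpolation, so
$$(H^Ex)_i=\frac{\ell\,x_{i-1}+x_{i+\ell}}{\ell+1},\qquad \ell=\min\{M,N+1-i\},\qquad x_0=x_{N+1}=0.$$
Hence $h^E_{i,i-1}\le\frac M{M+1}$ and $h^E_{i,i+M}\le\frac1{M+1}$, and the other entries vanish. Set
$$\varphi=\frac\pi{N+M},\qquad t=\frac{M\sin(M+1)\varphi}{(M+1)\sin M\varphi},\qquad \lambda=t^M\frac{\sin(M+1)\varphi}{(M+1)\sin\varphi},\qquad v_j=t^j\sin j\varphi.$$
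The identity
$$\sin(M+1)\varphi\,\sin j\varphi=\sin M\varphi\,\sin(j-1)\varphi+\sin\varphi\,\sin(j+M)\varphi$$
gives $(M+1)v_j=Mv_{j-1}+\lambda^{-1}v_{j+M}$. Also $v_j\ge0$ for $0\le j\le N+M$, with $v_j>0$ for $1\le j\le N$. Therefore $W_\lambda(H^E)v\le v$ on each block. It follows that $T(H^E)v\le\lambda v$, and so $\tilde R\le\lambda$.

For fixed $m$, Taylor expansion gives $\log\lambda=-\frac12M(M+1)\varphi^2+O(\varphi^4)$. Consequently
$$\liminf_{N\to\infty}\frac{\log\tilde R}{\log R}\ge\frac{(m+1)(m+2)}2.$$
For $m=1$ the method is given by (2.6), and the bound is $3$.

In the remaining examples, fix $w\in(1,2)$, put $s=w-1$, and take $f=(1,\dots,1)^T$. Then (1.3) holds and $x^*>0$. Near $x^*$, the SSOR error is multiplied at each step by $\mathcal L(B)$ and the PSSOR error by $\mathcal L(H)$, where
$$\mathcal L(X)=(I-wX_L)^{-1}(s^2I-wsX_L+\tau X_U).$$

**Example 5.2.** Put $\xi=w^2/(1+s^2)>1$ and $\eta=\tau/(1+s^2)$. Choose $n\ge5$ with $\xi^{n-2}\eta^2>1$, and define $t\in(0,1)$ by $t^n\xi^{n-2}\eta^2=1$. Let $b_{ij}=t$ on the edges $i\to j$ of the cycle
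$$1\to n\to n-1\to\cdots\to5\to2\to4\to3\to1,$$
and let $b_{ij}=0$ otherwise. Then $A$ is an M-matrix with zero superdiagonal, so (1.2) gives $P=I$. Exactly two edges lie above the diagonal, and hence
$$\det(I+\mathcal L(B))=(1+s^2)^n\det(I-\xi L+\eta U)=(1+s^2)^n(1-t^n\xi^{n-2}\eta^2)=0.$$
Thus $-1$ is an eigenvalue of $\mathcal L(B)$, and the iteration has orbits of period two near $x^*$. By (3.1), $\rho(T(B))\ge1$. So for every $w\in(1,2)$, Theorems 3.3 and 4.3 of [19] need an additional hypothesis such as (2.1).

**Example 5.3.** Let
$$B=\varepsilon\begin{pmatrix}0&1&1\\1&0&0\\0&1&0\end{pmatrix},$$
and use (1.2) with $\alpha_i=1$. Then $H$ is obtained from $B$ by replacing the first row with $(0,0,\varepsilon/(1-\varepsilon^2))$. For small $\varepsilon>0$, (2.1) holds and both methods converge from every initial vector. Hence $R=\rho(\mathcal L(B))$ and $\tilde R=\rho(\mathcal L(H))$.

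For $X=B$ and $X=H$,
$$\mathcal L(X)=s^2I+\tau(X_U-sX_L)+O(\varepsilon^2).$$
As $\varepsilon\to0$, the characteristic polynomials of $(X_U-sX_L)/\varepsilon$ tend to $\mu^3+s\mu-s^2$ and $\mu^3-s^2$, respectively. Each has one positive root and two roots with negative real part. The positive root $\mu_0$ of the first is smaller than $s^{2/3}$. Therefore
$$\tilde R-R=\varepsilon\tau(s^{2/3}-\mu_0)+o(\varepsilon)>0$$
for small $\varepsilon$. Preconditioning slows the method down, although $\rho(T(H))<\rho(T(B))<1$ by Theorem 4.1.

The error comparison of Theorem 4.2 fails here too. The supersolutions $x^*+A^{-1}h$ with small $h>0$ form an open set near $x^*$. So one of them has PSSOR factor $\tilde R$, while its SSOR factor is at most $R$.

## 6. Concluding remarks

Every admissible preconditioner can be written in terms of local problems. Projecting within those problems removes the sign condition on $f$ and extends the method to $H_+$-matrices under (2.1). For M-matrices and $0<w\le1$, the comparison with SSOR holds for the exact convergence factors, and for every iterate when the initial vector is a subsolution or a supersolution. This range of $w$ is sharp.

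Our comparisons count iterations. For (1.2) and an M-matrix, formula (2.6) keeps the cost of a step within a constant multiple of that of an SSOR step. For wider preconditioners the local problems cost more, and we have not determined which weights minimize the total work.
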